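# Doob's Theorem for Partially Exchangeable Data with Arbitrary Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependent priors let several groups of observations share information, so that the posterior for one group depends on the sample sizes of all the others. Existing general consistency results restrict how unequal these sizes may be. We determine exactly which restriction is needed for Doob's theorem, that is, for consistency under every prior at prior-almost every true distribution. The theorem holds for a group if and only if, when its sample size is $k$, the largest antichain of admissible sample size vectors has $e^{o(k)}$ elements. In particular, it holds without restrictions for two groups and fails for three. The failure occurs already for three coins, where a generic prior density is inconsistent at every interior parameter. For $m$ groups we show that $L(\log L)^{m-2}$ is the sharp integrability condition on the prior density that restores the theorem. In density estimation we prove that sieve conditions on a marginal prior give almost everywhere contraction rates with no Kullback–Leibler condition, and we apply this to boosted hierarchical Dirichlet process mixtures. Without such conditions, Hellinger consistency can fail even for two groups of asymptotically equal size.

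**Keywords:** Bayesian asymptotics, Doob's theorem, hierarchical Dirichlet process, informative sample sizes, multiparameter martingales, partial exchangeability, posterior consistency.

## 1. Introduction

Partial exchangeability is the standard Bayesian framework for data collected from related populations. Each group has its own distribution, and a joint prior on these distributions, such as the hierarchical Dirichlet process (HDP) of Teh et al. (2006), lets every sample inform the others. The sample sizes $n_1,\dots,n_m$ are often very different. They may also be related to the distributions under study, as when the number of patients reflects the severity of a disease. It is therefore natural to ask that the posterior converge to the truth as soon as the smallest sample size diverges, whatever the relation among the sizes.

Catalano et al. (2022) formulated this problem and extended the theory of Schwartz (1965) to it. They showed that marginal consistency does not imply joint consistency, introduced a reinforced Kullback–Leibler condition, and obtained contraction rates for boosted HDP mixtures. These rates require the largest sample size to be bounded by a polynomial or a stretched exponential in the smallest. Their work raises a basic question: which restrictions on the sample sizes does Bayesian updating itself require?

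For one sample, the guarantee that holds for every prior is the theorem of Doob (1949): the posterior is consistent at almost every distribution drawn from the prior. See Miller (2018) for a detailed account and Lijoi et al. (2004) for the version for densities. Extensions to non-identically distributed data, such as those in Choi and Ramamoorthi (2008), follow one fixed sequence of experiments. With several groups, Doob's argument applies along each increasing sequence of sample size vectors. But the exceptional set depends on the sequence, and there are uncountably many sequences. The argument thus does not give a single true distribution at which the posterior is consistent in the sense above.

This paper settles the question. The results may be summarized as follows.

(i) Doob's theorem holds over a set of sample size vectors if and only if its antichains grow subexponentially (Theorem 2). Two groups need no restriction. With three or more, what matters is the *second largest* sample size, and with a growing number of groups the theorem can fail even if all sizes differ by at most one. We also find the worst-case loss in the contraction rate, with its exact constant (Theorem 4).

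(ii) No restriction is needed if the prior has a density in $L(\log L)^{m-2}$ with respect to an independent prior, and no weaker integrability condition suffices (Theorems 5 and 6). For three coins, a generic prior density is inconsistent at every interior parameter.

(iii) The version of Doob's theorem for densities fails for two groups even when $n_1/n_2\to1$ (Theorem 7). It holds, with rates, under sieve conditions on the marginal prior of the group of interest (Theorem 8).

Our positive results hold at prior-almost every truth. They complement those of Catalano et al. (2022), which concern one family of priors but hold at every sufficiently smooth truth.

The closest earlier mathematics is the theory of multiparameter martingales and of differentiation along rectangles. Dubins and Pitman (1980) showed that a bounded two-parameter martingale may diverge. This does not decide our problem: two-sample posterior probabilities of weak neighborhoods are such martingales, and we prove that the posterior is nonetheless consistent. For (ii) we use the maximal inequalities of Cairoli (1970) and Fava (1972), together with Bohr's construction and the category argument of Saks (1934, 1935). The critical class for differentiation in $m$ variables is $L(\log L)^{m-1}$ (Jessen et al., 1935), so consistency needs exactly one logarithm less. The use of tests with small prior-averaged error to obtain almost everywhere posterior convergence is classical; see Kleijn (2021).

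Section 2 fixes the notation and Section 3 states the main result. Section 4 treats priors with a density, and Section 5 treats density estimation. Section 6 lists open problems, and Section 7 contains the proofs.

## 2. Background and preliminaries

**Sample sizes.** The number $m$ of groups is finite or countably infinite. Let $\mathcal N$ be the countable set of vectors $\boldsymbol n=(n_j)_j$ of nonnegative integers with $|\boldsymbol n|=\sum_jn_j<\infty$, ordered coordinatewise. A *chain* is a totally ordered subset, and an *antichain* is a subset of pairwise incomparable vectors. The *width* $w(S)$ of $S\subset\mathcal N$ is the supremum of the cardinalities of its antichains, with $w(\emptyset)=1$. A finite set of width $w$ is a union of $w$ chains (Dilworth, 1950). For $2\le m<\infty$, we denote by $n_\wedge$, $n_\vee$ and $n_{(2)}$ the smallest, largest and second largest entries of $\boldsymbol n$, counted with multiplicity.

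**Measures and metrics.** The sample space $\mathbb X$ is Polish, and $\mathcal P$ is the set of probabilities on it with the weak topology. We write $Pf=\int f\,dP$ and denote total variation by $\mathrm{TV}$. The Hellinger distance is given by $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2\le\|p-q\|_1$, and $\mathscr N(\epsilon,A,d_H)$ is the $\epsilon$-covering number of $A$. The symbol $\lesssim$ denotes inequality up to a constant.

**Partial exchangeability.** We consider the model
$$X_{j,1},X_{j,2},\ldots\mid\boldsymbol P\ \overset{\text{iid}}{\sim}\ P_j\quad\text{independently over }j,\qquad \boldsymbol P=(P_j)_j\sim\Pi. \tag{1}$$
Its joint law is $\mathbb P$. Let $\mathcal F_{\boldsymbol n}=\sigma(X_{j,h}:h\le n_j)$, and let $\Pi_{\boldsymbol n}$ be the posterior given $\mathcal F_{\boldsymbol n}$. The law of the data when $\boldsymbol P=\boldsymbol P_0$ is $\boldsymbol P_0^\infty$, with expectation $\mathbb E_0$. By Fubini's theorem, a statement that holds $\mathbb P$-almost surely holds $\boldsymbol P_0^\infty$-almost surely for $\Pi$-almost every $\boldsymbol P_0$. Such statements do not depend on the version of the posterior.

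**Boosted HDP mixtures.** In the model of Catalano et al. (2022), $P_j$ has density $p_j(x)=\int\phi_{\Sigma_j}(x-z)F_j(dz)$ on $\mathbb R^d$, where $\phi_\Sigma$ is the centered Gaussian density with covariance $\Sigma$. The prior is
$$F_j\mid\tilde F\overset{\text{iid}}{\sim}\mathrm{DP}(\theta,\tilde F),\qquad\tilde F\sim\mathrm{PY}(\alpha^*,\theta^*,F^*),\qquad\Sigma_j\overset{\text{iid}}{\sim}G,$$
with the covariances independent of the mixing measures. Here DP and PY denote the Dirichlet and Pitman–Yor processes, and $\alpha^*=0$ gives the HDP. We use only their tail assumptions: for some $a,c>0$ and all large $s$,
$$1-F^*([-s,s]^d)\lesssim e^{-cs^a},\quad G(\mathrm{eig}_{\min}(\Sigma)<1/s)\lesssim e^{-cs^a},\quad G(\mathrm{eig}_{\max}(\Sigma)>s)\lesssim s^{-a}. \tag{2}$$

## 3. Doob's theorem for partially exchangeable models

### 3.1 Designs and consistency

A *design* is a set $D\subset\mathcal N$ of admissible sample size vectors. For a group $i$, put
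$$D_{i,k}=\{\boldsymbol n\in D:n_i=k\},\qquad w_i(k)=w(D_{i,k}).$$

**Definition 1** *The posterior is consistent for group $i$ along $D$ at $\boldsymbol P_0$ if, for every neighborhood $\mathcal U$ of $P_{0,i}$,*
$$\sup_{\boldsymbol n\in D_{i,k}}\Pi_{\boldsymbol n}(P_i\notin\mathcal U)\to0\qquad\boldsymbol P_0^\infty\text{-almost surely, as }k\to\infty.$$
*It is consistent in probability if $\sup_{\boldsymbol n\in D_{i,k}}\mathbb E_0\Pi_{\boldsymbol n}(P_i\notin\mathcal U)\to0$. For finite $m$, it is jointly consistent if, for every neighborhood $\mathcal U$ of $\boldsymbol P_0$, almost surely $\Pi_{\boldsymbol n}(\mathcal U^c)\to0$ as $n_\wedge\to\infty$ in $D$.*

Consistency for every group implies joint consistency. Since the first notion is almost sure and uniform over $D_{i,k}$, it covers random sample sizes that depend arbitrarily on the truth and on the data, including data not yet observed. The sampling mechanism need not be ignorable in the sense of Rubin (1976).

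Kullback–Leibler support does not ensure consistency once the ratio of the sample sizes is unbounded, however slowly it grows.

**Example 1** Consider two coins and sample sizes with $n_1^{(l)}\uparrow\infty$ and $1>s_l=n_1^{(l)}/n_2^{(l)}\downarrow0$. Give prior weight proportional to $1$ to the pair of success probabilities $(1/2,0)$, and to $2^{-l}\exp(-n_1^{(l-1)})$ to $(0,s_l)$, where $n_1^{(0)}=0$. The truth $(0,0)$ is in the Kullback–Leibler support and produces only zeros. At $\boldsymbol n=\boldsymbol n^{(l)}$, the unnormalized posterior weight of $(1/2,0)$ is $2^{-n_1}$, while all other atoms together have weight at most $2e^{-n_1}$. The posterior therefore concentrates at $(1/2,0)$.

### 3.2 Main result

**Theorem 2** *Let $\mathbb X$ be uncountable. For any design $D$ and any group $i$, the following are equivalent.*

*(a) For every prior $\Pi$, the posterior is consistent for group $i$ along $D$ at $\Pi$-almost every $\boldsymbol P_0$.*

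*(b) For every prior $\Pi$, it is consistent in probability on a set of positive $\Pi$-measure.*

*(c) $\log w_i(k)=o(k)$ as $k\to\infty$.*

*The implication from (c) to (a) holds for every Polish space $\mathbb X$.*

The criterion has a simple interpretation. The choice of one vector from an antichain of size $w$ can favor a false hypothesis by a Bayes factor of order $w$. The observations of group $i$ supply evidence against it that is exponential in $k$. A choice within a chain has only a bounded effect, however long the chain is.

**Corollary 3** *Let $\mathbb X$ be uncountable.*

*(i) If $m=2$, then (a) holds for both groups with $D=\mathcal N$.*

*(ii) Let $3\le m<\infty$, let $g:\mathbb N\to\mathbb N$ be nondecreasing with $g(k)\ge2k$, and let $D=\{\boldsymbol n:n_\wedge\ge1,\ n_{(2)}\le g(n_\wedge)\}$. Joint consistency holds almost everywhere for every prior if and only if $\log g(k)=o(k)$.*

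*(iii) Let $m=\infty$, and let $D_{1,k}$ consist of the vectors with $n_1=k$, with $n_j\in\{k,k+1\}$ for $2\le j\le m_k$, and with $n_j=0$ for $j>m_k$. Then (a) holds for the first group if and only if $m_k=o(k)$.*

Thus one arbitrarily large group is harmless, whereas two are not. A hierarchical form of the prior does not remove the problem. Take a counterexample for (ii), attach the tag $j$ to the observations from $P_j$, and draw the $m$ group distributions independently and uniformly from the tagged $P_1,\dots,P_m$. They are then conditionally iid. With probability $m^{-m}$ they appear in the original order, the tags reveal this, and the posterior is inconsistent as before.

The width also determines the loss in the rate. Put
$$r_k=\sqrt{\frac{\log w_i(k)}{2k}}.$$

**Theorem 4** *(i) For every prior $\Pi$, every measurable $f:\mathbb X\to[0,1]$ and $\Pi$-almost every $\boldsymbol P_0$, almost surely for all large $k$,*
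$$\sup_{\boldsymbol n\in D_{i,k}}\Pi_{\boldsymbol n}\Big(|P_if-P_{0,i}f|>r_k+3\sqrt{\log(k)/k}\Big)\le\frac1k.$$

*(ii) Let $\mathbb X$ be uncountable, $r_k\to0$, $\limsup_kw_i(k)=\infty$ and $0<c<1$. There are a prior $\Pi$ and a continuous $f:\mathbb X\to[0,1]$ with the following property. For $\Pi$-almost every $\boldsymbol P_0$ there is a nonrandom sequence $\boldsymbol n^{(l)}\in D_{i,k_l}$, with $k_l\to\infty$, such that almost surely*
$$\Pi_{\boldsymbol n^{(l)}}\big(|P_if-P_{0,i}f|\ge c\,r_{k_l}\big)\to1.$$

When $\log k\ll\log w_i(k)\ll k$, the two bounds agree, including the constant.

## 4. Priors that tolerate arbitrary sample sizes

We now take $D=\mathcal N$ and restrict the dependence in the prior instead.

**Theorem 5** *Let $2\le m<\infty$. Suppose that $\Pi$ has a density $u$ with respect to a product probability $\Lambda=\Lambda_1\times\dots\times\Lambda_m$ on $\mathcal P^m$, and that*
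$$\int u\,(1+\log^+u)^{m-2}\,d\Lambda<\infty.$$
*Then the posterior is jointly consistent along $\mathcal N$ at $\Pi$-almost every $\boldsymbol P_0$.*

For three groups, the condition is that $\Pi$ has finite Kullback–Leibler divergence from some independent prior.

The exponent is sharp already for coins with success probabilities $\boldsymbol\xi\in[0,1]^m$. Call a Lebesgue prior density *erratic* if, for every truth $\boldsymbol\xi_0\in(0,1)^m$ and every $z\in[0,1]$, there is a nonrandom increasing sequence of sample size vectors with $n_\wedge\to\infty$ along which the posterior of $\xi_m$ converges weakly to $\delta_z$, almost surely.

**Theorem 6** *Let $3\le m<\infty$.*

*(i) The erratic densities contain a dense $G_\delta$ subset of the probability densities on $[0,1]^m$, in the $L_1$ metric.*

*(ii) Let $\Phi$ be continuous and nondecreasing, with $\Phi(0)=0$ and $\Phi(t)=o(t(\log t)^{m-2})$ as $t\to\infty$. There is an erratic density $\pi\ge1/2$ with $\int\Phi(\pi)<\infty$.*

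For one sample from a finite set, the posterior is consistent throughout the support of the prior (Freedman, 1963), and generic inconsistency appears only for infinite sample spaces (Freedman, 1965). With three samples it appears in three dimensions and leaves no interior point of consistency. The bound $\pi\ge1/2$ shows that mixing a dependent prior with an independent one does not prevent it.

## 5. Posterior contraction rates for densities

In this section $m$ is finite and the $P_j$ have densities $p_j$ with respect to a common $\sigma$-finite measure. For one sample, Doob's theorem then holds in the Hellinger distance (Lijoi et al., 2004). For two samples it does not.

**Theorem 7** *Let $m=2$, $a>1/2$ and $D=\{\boldsymbol n:|n_1-n_2|\le n_\wedge^a\}$. There is a prior $\Pi$ on pairs of Lebesgue densities on $[0,1]$ with the following property. For $\Pi$-almost every $\boldsymbol P_0$ there is a nonrandom sequence in $D$, with $n_\wedge\to\infty$, along which almost surely*
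$$\Pi_{\boldsymbol n}\big(\mathrm{TV}(P_1,P_{0,1})>1-\epsilon\big)\to1\qquad\text{for every }\epsilon>0.$$

Some control on the complexity of the model is therefore needed. It is enough to impose it on the marginal prior $\Pi^{(i)}$ of $p_i$. Write $\nu_i(\boldsymbol n)=\max(n_i,n_{(2)})$.

**Theorem 8** *Let $2\le m<\infty$. Suppose that for all integers $2\le k\le N$ there are $\epsilon_{k,N}>0$ and measurable sets of densities $\mathcal P_{k,N}$ such that*
$$k\epsilon_{k,N}^2\ge\log N,\qquad\log\mathscr N(\epsilon_{k,N},\mathcal P_{k,N},d_H)\le k\epsilon_{k,N}^2,\qquad\Pi^{(i)}(\mathcal P_{k,N}^c)\lesssim N^{-m-2}.$$
*Then there is a constant $M$ such that, for $\Pi$-almost every $\boldsymbol P_0$, almost surely as $k\to\infty$,*
$$\sup_{\boldsymbol n:\,n_i=k}\Pi_{\boldsymbol n}\big(d_H(p_i,p_{0,i})>M\epsilon_{k,\nu_i(\boldsymbol n)}\big)\to0.$$

Compared with Theorem 7 of Catalano et al. (2022), the reinforced Kullback–Leibler condition is absent, at the price of a prior null set. Nothing is assumed about the dependence among the groups.

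**Corollary 9** *For a boosted HDP mixture satisfying (2), the conclusion of Theorem 8 holds for each group $i$ with rate*
$$\sqrt{\frac{\log n_i\,\log\nu_i(\boldsymbol n)}{n_i}}.$$

With two groups the rate is $\log n_i/\sqrt{n_i}$, whatever the size of the other sample.

## 6. Future developments

Two questions remain open. First, the necessity of (c) in Theorem 2 uses an uncountable sample space. Theorem 6 shows that finite sample spaces also need a restriction on the design, but we have not identified the exact one. Second, the priors in our counterexamples are not those in common use. Since the HDP shares atoms across groups, Theorem 5 does not apply to it when $F^*$ is nonatomic. We do not know whether HDP mixtures with three or more groups are almost everywhere consistent with no restriction on $n_{(2)}$.

## 7. Proofs

### 7.1 Proof of Theorem 4(i) and of sufficiency in Theorem 2

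**Lemma 10** *For every event $E$, every $S\subset\mathcal N$ of finite width and every $\lambda>0$,*
$$\mathbb P\Big(\sup_{\boldsymbol n\in S}\mathbb P(E\mid\mathcal F_{\boldsymbol n})>\lambda\Big)\le\frac{w(S)\,\mathbb P(E)}{\lambda}.$$

**Proof** Each finite subset of $S$ is a union of at most $w(S)$ chains. Along a chain, $\mathbb P(E\mid\mathcal F_{\boldsymbol n})$ is a nonnegative martingale. Apply Doob's maximal inequality to each chain, sum the bounds, and let the finite subset increase to $S$. ∎

The bound in Theorem 4(i) is trivial for those $k$ with $w_i(k)=\infty$. For the others, define
$$\bar f_k=\frac1k\sum_{h\le k}f(X_{i,h}),\qquad v_k^2=\frac{\log w_i(k)+3\log k}{2k},\qquad E_k=\{|P_if-\bar f_k|>v_k\}.$$
Hoeffding's inequality, applied conditionally on $\boldsymbol P$, gives $\mathbb P(E_k)\le2/(w_i(k)k^3)$. For $\boldsymbol n\in D_{i,k}$ the variable $\bar f_k$ is $\mathcal F_{\boldsymbol n}$-measurable, so
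$$\mathbb P(E_k\mid\mathcal F_{\boldsymbol n})=\Pi_{\boldsymbol n}(|P_if-\bar f_k|>v_k).$$
By Lemma 10, the supremum of this quantity over $D_{i,k}$ exceeds $1/k$ with probability at most $2/k^2$. Also, $|\bar f_k-P_{0,i}f|>\sqrt{\log(k)/k}$ has $\boldsymbol P_0^\infty$-probability at most $2/k^2$. Since $v_k\le r_k+2\sqrt{\log(k)/k}$, the Borel–Cantelli lemma proves Theorem 4(i).

Under (c) we have $r_k\to0$. Applying Theorem 4(i) to a countable family of continuous functions $f:\mathbb X\to[0,1]$ that generates the weak topology gives (a). Dominated convergence shows that (a) implies (b). ∎

### 7.2 Proof of Theorem 4(ii) and of necessity in Theorem 2

We need distributions that reveal almost nothing up to a prescribed sample size and are detected at the next observation. As in threshold secret sharing (Shamir, 1979), linear algebra over a finite field provides them.

Let $q$ be prime and let $\boldsymbol b=(b_j)_j$ have entries in $\{0,\dots,M\}$. In the *subspace experiment* with dimensions $\boldsymbol b$, we draw independent uniformly distributed subspaces $V_j\subset\mathbb F_q^M$ with $\dim V_j=b_j$. The observations of group $j$ are then iid uniform on $V_j$. A sample is *free* if the observations within each group are linearly independent. We write $*$ for the dimension vector with all entries equal to $M$.

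**Lemma 11** *Let $\boldsymbol n\in\mathcal N$ have entries at most $M$. Each free sample with sizes $\boldsymbol n$ has probability $\kappa(\boldsymbol n)\rho(\boldsymbol b,\boldsymbol n)$, where $\rho(\boldsymbol b,\boldsymbol n)$ is the probability that the sample is free and $\kappa(\boldsymbol n)$ does not depend on $\boldsymbol b$. If $\boldsymbol n\not\le\boldsymbol b$, then $\rho(\boldsymbol b,\boldsymbol n)=0$. If $\boldsymbol n\le\boldsymbol b$, then*
$$1-|\boldsymbol n|/q\le\rho(\boldsymbol b,\boldsymbol n)\le\rho(*,\boldsymbol n).$$

**Proof** A free sample requires $\boldsymbol n\le\boldsymbol b$. In that case $\rho(\boldsymbol b,\boldsymbol n)=\prod_j\prod_{h=0}^{n_j-1}(1-q^{h-b_j})$, which gives both bounds. The general linear group preserves the law of $V_j$ and acts transitively on linearly independent $n_j$-tuples. Hence all free samples are equally likely. ∎

**Proposition 12** *Let $\mathbb X$ be uncountable and $0<\eta<1$. For $l\ge1$, let $A_l\subset D_{i,k_l}$ be an antichain of finite size $W_l$, and suppose that*
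$$k_l\ge l^2,\qquad\log W_l\ge l^2,\qquad0<\gamma_l\le\eta/8,\qquad2k_l\gamma_l^2\le(1-\eta)\log W_l.$$
*There are a prior $\Pi$ and a continuous $f:\mathbb X\to[0,1]$ with the following property. For $\Pi$-almost every $\boldsymbol P_0$ there are nonrandom $\boldsymbol n^{(l)}\in A_l$ and a nonrandom subsequence along which, almost surely,*
$$\Pi_{\boldsymbol n^{(l)}}\big(|P_if-P_{0,i}f|=\gamma_l\big)\to1.$$

**Proof** *Step 1: a reference experiment.* Choose $M_l$ larger than all entries of the vectors in $A_l$, and a prime $q_l\ge2^l\max_{\boldsymbol n\in A_l}|\boldsymbol n|$. At level $l$, draw $J_l$ uniformly from $A_l\cup\{*\}$ and run the subspace experiment in $\mathbb F_{q_l}^{M_l}$ with dimensions $J_l$. Call its subspaces $V_{l,j}$. Let $\mu$ be the joint law of all levels, taken to be independent.

For fixed $\boldsymbol n$, let
$$B_l(\boldsymbol n)=(W_l+1)\,\mu\big(J_l=*\mid\text{the level-}l\text{ sample with sizes }\boldsymbol n\big).$$
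This is the likelihood ratio of that sample under $\mu(\cdot\mid J_l=*)$ and under $\mu$. Its $\mu$-mean is one.

Set $\boldsymbol n^{(l)}=J_l$ if $J_l\ne*$, and let $\boldsymbol n^{(l)}$ be a fixed element of $A_l$ otherwise. Outside an event of probability at most $W_l^{-1}+2^{-l}$, we have $J_l\neq*$ and the level-$l$ sample with sizes $\boldsymbol n^{(l)}$ is free. Because $A_l$ is an antichain, only the dimension vectors $\boldsymbol n^{(l)}$ and $*$ can produce such a sample. By Lemma 11, the likelihood of $*$ is at least that of $\boldsymbol n^{(l)}$. Thus $B_l(\boldsymbol n^{(l)})\ge W_l/2$.

For $h\ne l$, the vector $\boldsymbol n^{(l)}$ is independent of level $h$, so $B_h(\boldsymbol n^{(l)})$ has mean one. Markov's inequality and the Borel–Cantelli lemma now show that, $\mu$-almost surely for all large $l$,
$$B_l(\boldsymbol n^{(l)})\ge W_l/2,\qquad\sum_{h\ne l}2^{-h}B_h(\boldsymbol n^{(l)})\le2^l. \tag{3}$$

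*Step 2: the prior.* Choose $\tau:\{2,3,\dots\}\to\{1,2,\dots\}$ with $\tau(l)<l$, taking each value infinitely often. Put $t_1=1/2$. For $l\geq2$, put $t_l=t_{\tau(l)}-\gamma_l$ if $t_{\tau(l)}>1/2$, and $t_l=t_{\tau(l)}+\gamma_l$ otherwise. By induction, $|t_l-1/2|\le\eta/8$.

Draw $L$ with $\mathbb P(L=l)=2^{-l}$. Given $L=l$, draw all dimensions and subspaces from $\mu(\cdot\mid J_l=*)$. On $\{0,1\}\times\prod_h\mathbb F_{q_h}^{M_h}$, define
$$P_i=\mathrm{Bernoulli}(t_L)\times\prod_h\mathrm{Unif}(V_{h,i}).$$
Define $P_j$ for $j\ne i$ in the same way from the $V_{h,j}$, with $1/2$ in place of $t_L$.

This sample space is homeomorphic to the Cantor set, so it embeds as a compact subset of $\mathbb X$. By Tietze's theorem, its first coordinate extends to a continuous $f:\mathbb X\to[0,1]$. Then $P_if=t_L$. Let $\Pi$ be the law of $\boldsymbol P$.

If $\ell_k(t)$ is the likelihood of the first $k$ coin tosses of group $i$, Bayes' formula gives
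$$\mathbb P(L=h\mid\mathcal F_{\boldsymbol n})\propto2^{-h}B_h(\boldsymbol n)\,\ell_{n_i}(t_h). \tag{4}$$

*Step 3: the posterior.* Condition on $L=l_0$. Since $\mu(J_{l_0}=*)>0$, statement (3) still holds almost surely. Let $\hat t_l$ be the frequency of ones in the first $k_l$ tosses of group $i$. By Hoeffding's inequality and the Borel–Cantelli lemma, eventually $|\hat t_l-t_{l_0}|\le\sqrt{l/k_l}\le\eta/8$.

For $s,t$ within $\eta/4$ of $1/2$, the Bernoulli Kullback–Leibler divergence satisfies
$$\mathrm{KL}(s;t)=\int_t^s\frac{s-x}{x(1-x)}\,dx\le\frac{2(s-t)^2}{1-\eta^2/4}.$$
Hence, for large $l$ with $\tau(l)=l_0$,
$$\log\frac{\max_t\ell_{k_l}(t)}{\ell_{k_l}(t_l)}=k_l\,\mathrm{KL}(\hat t_l;t_l)\le\frac{\big(\sqrt{(1-\eta)\log W_l}+\sqrt{2l}\big)^2}{1-\eta^2/4}\le(1-\eta/2)\log W_l.$$
The last step uses $l=o(\log W_l)$ and $1-\eta<(1-\eta/2)(1-\eta^2/4)$.

By (3) and (4), the posterior odds of $L\ne l$ against $L=l$ at $\boldsymbol n^{(l)}$ are at most $2\cdot4^lW_l^{-\eta/2}$, which tends to zero. Along $\{l:\tau(l)=l_0\}$, the posterior probability that $P_if=t_l$ thus tends to one, and $|t_l-t_{l_0}|=\gamma_l$.

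Finally, condition on $L$ and on all dimensions and subspaces. The vectors $\boldsymbol n^{(l)}$ and the subsequence become nonrandom, and the data have law $\boldsymbol P_0^\infty$. ∎

Suppose that (c) fails. Then $\log w_i(k)>bk$ for some $b>0$ and infinitely many $k$. Choose a sparse subsequence $k_l$ of these, and finite antichains with $\log W_l\ge bk_l$. Proposition 12 applies with $\eta=1/2$ and the constant $\gamma_l=\min(1/16,\sqrt b/2)$. Its prior is inconsistent in probability almost everywhere, so (b) fails. This completes the proof of Theorem 2.

For Theorem 4(ii), apply Proposition 12 with $\eta=1-c^2$, $W_l=w_i(k_l)$ and $\gamma_l=cr_{k_l}$, along a sufficiently sparse subsequence on which $w_i(k_l)\to\infty$. ∎

### 7.3 Proof of Corollary 3

In (i), each $D_{i,k}$ is a chain.

In (ii), every vector in $D_{i,k}$ has at most one entry exceeding $g(k)$, and this entry is not the $i$-th. Fixing all coordinates but one gives a chain, so $w_i(k)\le(m-1)g(k)^{m-2}$. This proves sufficiency. For necessity, apply Theorem 2 to the first group and the design $\{\boldsymbol n\in D:n_1=n_\wedge\}$. This design contains the antichain
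$$\{(k,\ k+j,\ g(k)-j,\ k,\dots,k):0\le j\le g(k)-k\},$$
which has at least $g(k)/2$ elements.

In (iii), $D_{1,k}$ has $2^{m_k-1}$ elements and splits into $m_k$ antichains according to the value of $|\boldsymbol n|$. Its width is therefore between $2^{m_k-1}/m_k$ and $2^{m_k-1}$. ∎

### 7.4 Proof of Theorem 5

Let $\mathbb Q$ be the law of (1) under the prior $\Lambda$. Then $d\mathbb P/d\mathbb Q=u$, and
$$\mathbb P(E\mid\mathcal F_{\boldsymbol n})=\frac{\mathbb E_{\mathbb Q}(u\mathbb 1_E\mid\mathcal F_{\boldsymbol n})}{\mathbb E_{\mathbb Q}(u\mid\mathcal F_{\boldsymbol n})}. \tag{5}$$
Under $\mathbb Q$, the pairs $(P_j,(X_{j,h})_h)$ are independent. Let $T_{j,r}$ be the $\mathbb Q$-conditional expectation given $X_{j,1},\dots,X_{j,r}$ and all pairs other than the $j$-th. By Fubini's theorem these operators commute, and $\mathbb E_{\mathbb Q}(\cdot\mid\mathcal F_{\boldsymbol n})=T_{1,n_1}\cdots T_{m,n_m}$.

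For $Y\ge0$ put $M_jY=\sup_rT_{j,r}Y$, and let $\Psi_r(t)=t(1+\log^+t)^r$, a convex function. We use the iterated maximal inequality (Cairoli, 1970; Fava, 1972)
$$\mathbb Q(M_{j_1}\cdots M_{j_s}Y>1)\le C_s\,\mathbb E_{\mathbb Q}\Psi_{s-1}(Y). \tag{6}$$
To recall its proof, Doob's inequality gives $\mathbb Q(M_jY>t)\le(2/t)\,\mathbb E_{\mathbb Q}(Y;Y>t/2)$. Integrating against $\Psi_r'(t)\,dt$ over $t>a>0$ yields
$$\mathbb E_{\mathbb Q}(\Psi_r(M_jY);M_jY>a)\le C_{r,a}\,\mathbb E_{\mathbb Q}(\Psi_{r+1}(Y);Y>a/2),$$
and (6) follows by induction.

*The numerator.* Fix $i$, a continuous $f:\mathbb X\to[0,1]$, and $\epsilon,\lambda>0$. Put $E_k=\{|P_if-\bar f_k|>\epsilon\}$, with $\bar f_k$ as in Section 7.1. Apply (6) to the $m-1$ operators $M_j$ with $j\ne i$, and to $Y=T_{i,k}(u\mathbb 1_{E_k}/\lambda)$. Jensen's inequality, followed by Hoeffding's inequality given $\boldsymbol P$, shows that
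$$\mathbb Q\Big(\sup_{\boldsymbol n:\,n_i=k}\mathbb E_{\mathbb Q}(u\mathbb 1_{E_k}\mid\mathcal F_{\boldsymbol n})>\lambda\Big)\lesssim\mathbb E_{\mathbb Q}\big(\Psi_{m-2}(u/\lambda)\mathbb 1_{E_k}\big)\le2e^{-2k\epsilon^2}\int\Psi_{m-2}(u/\lambda)\,d\Lambda.$$
This is summable in $k$. The supremum therefore tends to zero almost surely.

*The denominator.* Let $Z=\min(u,1)$ and $Z_k=\mathbb E_{\mathbb Q}(Z\mid\mathcal F_{(k,\dots,k)})$. The infinite sample determines $\boldsymbol P$ almost surely, so $Z_k\to Z$ in $L_2(\mathbb Q)$. Moreover,
$$\sup_{n_\wedge\ge k}|\mathbb E_{\mathbb Q}(Z\mid\mathcal F_{\boldsymbol n})-Z|\le M_1\cdots M_m|Z-Z_k|+|Z-Z_k|.$$
The right side tends to zero in $L_2$ by Doob's inequality. The left side is nonincreasing in $k$, so it tends to zero almost surely. As $n_\wedge\to\infty$, the denominator in (5) thus has lower limit at least $Z$, which is positive $\mathbb P$-almost surely.

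It follows that $\Pi_{\boldsymbol n}(|P_if-\bar f_{n_i}|>\epsilon)\to0$ as $n_\wedge\to\infty$, $\mathbb P$-almost surely. We conclude by the strong law of large numbers, using all $i$ and countably many $f$ and $\epsilon$. ∎

### 7.5 Proof of Theorem 6

Put $s=m-1\ge2$. In (ii) we replace $\Phi(t)$ by $\Phi(t)+t$, and in (i) we take $\Phi(t)=t$. In both cases $\Phi(t)-t$ is nonnegative and nondecreasing, and $\Phi(t)=o(t(\log t)^{s-1})$. The next lemma is Bohr's construction (see Saks, 1935).

**Lemma 13** *For all $K\ge1$ and $0<\epsilon<1$ there is a bounded $g\ge0$ on $[0,1]^s$ with $\int\Phi(g)\le\epsilon$ and the following property. Every point lies in a closed box $R\subset[0,1]^s$ such that $\int_Rg\ge K|R|$ and the side lengths of $R$ are powers of $1/2$ not exceeding $\epsilon$.*

**Proof** Take a cube and rescale it to $[0,2^r]^s$. Consider the boxes $\prod_j[0,2^{a_j}]$, where the $a_j$ are nonnegative integers with sum $r$, and let $\Gamma$ be their union. It contains the disjoint boxes $\prod_j(2^{a_j-1},2^{a_j}]$, so
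$$|\Gamma|\ge2^{r-s}\binom{r+s-1}{s-1}.$$
Set $g=K2^r$ on $[0,1]^s$ and $g=0$ on the rest of $\Gamma$. Then $g$ has average $K$ on each box. Fix $r$ so large that $\int_\Gamma\Phi(g)=\Phi(K2^r)\le\epsilon|\Gamma|/2$.

Up to boundaries, the rest of the cube is a finite union of unit cubes, and we repeat the construction in each of them. Start from a dyadic partition of the original unit cube with sides at most $\epsilon$. Each round removes a fixed fraction of the remaining volume, so after finitely many rounds at most $\epsilon/(2\Phi(K))$ remains. Set $g=K$ on the remaining cubes and use them as boxes. ∎

For an interval $I\subset[0,1]$ with distinct rational endpoints and an integer $k\ge3$, let $O_{I,k}$ be the set of nonzero $u\geq0$ in $L_1([0,1]^m)$ with the following property. Under the prior proportional to $u$, for each $\boldsymbol\xi_0\in[1/k,1-1/k]^m$ there is $\boldsymbol n$ with $n_\wedge\ge k$ and
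$$\mathbb E_0\Pi_{\boldsymbol n}(\xi_m\notin I)<1/k. \tag{7}$$
For fixed $\boldsymbol n$, the left side is a finite sum of functions continuous in $(u,\boldsymbol\xi_0)$. By compactness of the range of $\boldsymbol\xi_0$, the set $O_{I,k}$ is relatively open.

A density lying in all the $O_{I,k}$ is erratic. Indeed, take intervals $I_l$ shrinking to $z$, and choose $\boldsymbol n^{(l)}$ from (7) with $k$ large enough to cover $\boldsymbol\xi_0$ and to exceed $2^l$ and all entries of $\boldsymbol n^{(l-1)}$. The resulting expectations are summable, which gives almost sure convergence.

We claim that, for any bounded $0\le u\le H$ and all small $\epsilon>0$, there is $v\in O_{I,k}$ with
$$v\ge u,\qquad\|v-u\|_1\le\epsilon,\qquad\int\Phi(v)\le\int\Phi(u)+\epsilon. \tag{8}$$
Take $g$ from Lemma 13, with $K$ to be chosen, and put
$$v(\boldsymbol\xi)=\max\{u(\boldsymbol\xi),\ g(\xi_1,\dots,\xi_s)\mathbb 1_I(\xi_m)\}.$$
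Then (8) holds. Given $\boldsymbol\xi_0$, let $R$ be a box from the lemma containing its first $s$ coordinates, with sides $\delta_1,\dots,\delta_s$. Set $n_j=\delta_j^{-2}$ for $j\le s$, and $n_m=k$.

Let $S_j$ be the number of successes in group $j$. The likelihood of that group, normalized to have integral one, is
$$\beta_j(t)=(n_j+1)\binom{n_j}{S_j}t^{S_j}(1-t)^{n_j-S_j}.$$
Let $b=\min_{0\le x\le k}\int_It^x(1-t)^{k-x}dt>0$. The posterior odds of $\xi_m\notin I$ are at most
$$H\Big/\Big(b\int_Rg(\xi_1,\dots,\xi_s)\prod_{j\le s}\beta_j(\xi_j)\,d\xi_j\Big). \tag{9}$$

By Chebyshev's inequality, with probability at least $1-1/(4k)$ we have $|S_j-n_j\xi_{0,j}|\le\sqrt{mkn_j}$ for all $j\le s$. On this event, $|S_j-n_j\xi_j|\le(1+\sqrt{mk})\sqrt{n_j}$ throughout $R$. If $\epsilon$ is small in terms of $k$ and $m$, then $n_j\ge k$ and the coordinates of points of $R$ lie in $[1/(2k),1-1/(2k)]$. The local de Moivre–Laplace theorem then gives $\beta_j(\xi_j)\ge c\sqrt{n_j}$ on $R$, with $c=c(k,m)>0$.

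Since $\prod_{j\le s}\sqrt{n_j}=1/|R|$, the odds (9) are at most $H/(bc^sK)$. Choosing $K$ to make this at most $1/(2k)$ gives (7) and proves the claim.

For (i), bounded densities are dense among all densities. By (8) and normalization, each $O_{I,k}$ is dense, and Baire's theorem applies.

For (ii), consider
$$\mathcal K=\Big\{u\in L_1:u\ge1,\ \int\Phi(u)\le\Phi(1)+1\Big\}.$$
This set is closed by Fatou's lemma. Its bounded elements with strict inequality in the integral constraint are dense, as the approximations $1+(1-1/H)(\min(u,H)-1)$ show. By (8) and Baire's theorem, some $u\in\mathcal K$ lies in every $O_{I,k}$. Since $\Phi(u)-\Phi(1)\ge u-1$, we have $1\le\int u\le2$. The density $\pi=u/\int u$ is therefore erratic and satisfies $1/2\le\pi\le u$. ∎

### 7.6 Proof of Theorem 7

We combine the subspace experiment with densities that are far from uniform but produce samples that look uniform, an idea used by Barron et al. (1999).

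*The sample sizes.* For each $l\geq1$, take a large perfect square $R=R_l$ and put $g=2^l\sqrt R$. For $1\le j\le4^l$, define
$$\boldsymbol b^{l,j}=(R+2jg,\ R-2jg),\qquad\boldsymbol n^{l,j}=2^l\big(\boldsymbol b^{l,j}-(g,g)\big).$$
Choose $R$ so that $(2\cdot4^l+1)g\le R/2$ and $4\cdot16^l\sqrt R\le R^a$. Then $n^{l,j}_\wedge\ge R$ and $\boldsymbol n^{l,j}\in D$. Choose $M_l$ larger than all entries of these vectors, and a prime $q_l\ge2^l\max_j|\boldsymbol n^{l,j}|$.

*The prior.* Make the following draws independently over $l$.

- Let $J_l=*$ with probability $2^{-l}$, and otherwise let $J_l$ be uniform on the $4^l$ vectors $\boldsymbol b^{l,j}$.
- Draw subspaces $V_{l,1},V_{l,2}$ of $\mathbb F_{q_l}^{M_l}$ with dimensions $J_l$, as in Section 7.2.
- Let $H_l$ be an independent uniform hyperplane through the origin if $J_l=*$, and the whole space otherwise.

An observation from group $i$ is a triple $(h,Z,U)$. The label $h$ equals $l$ with probability $2^{-l}$, and $Z$ is uniform on $V_{h,i}$. The sequence $U=(U_l)_l$ is independent of $(h,Z)$ and has independent entries. In the first group $U_l$ is uniform on $H_l$, and in the second it is uniform on $\mathbb F_{q_l}^{M_l}$.

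Almost surely, only finitely many $J_l$ equal $*$. Both distributions are then dominated by a fixed probability, namely the product of a full-support law for the countably valued pair $(h,Z)$ and the uniform law for $U$. This is a nonatomic probability on a Polish space, so a Borel isomorphism carries it to Lebesgue measure on $[0,1]$. The isomorphism preserves posteriors and total variation.

*The posterior.* When $J_l=\boldsymbol b^{l,j}$, use the sample sizes $\boldsymbol n^{l,j}$, and let $N_i$ count the observations with label $l$ in group $i$. This count has mean $b_i^{l,j}-g$ and variance at most $2R$. By Chebyshev's inequality and Lemma 11, all of the following hold outside an event of probability $O(2^{-l})$:

- $J_l\ne*$;
- $b^{l,j}_i-2g<N_i\le b^{l,j}_i$ for $i=1,2$;
- the sample of $Z$'s with label $l$ is free;
- the observed values of $U_l$ in the first group are linearly independent.

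Hence they hold for all large $l$, almost surely.

Given the labels, the levels are independent, so the posterior of $J_l$ depends only on the level-$l$ data. The second condition gives $(N_1,N_2)\not\le\boldsymbol b^{l,j'}$ for every $j'\ne j$. Only $\boldsymbol b^{l,j}$ and $*$ therefore have positive likelihood.

By Lemma 11, the likelihood ratio of $\boldsymbol b^{l,j}$ to $*$ from the $Z$'s is at most one. The same lemma, with dimensions $M_l$ and $M_l-1$, bounds the ratio from the $U_l$'s by two. The prior odds are at most $2^{-l}$. The posterior probability of $J_l\ne*$ is thus at most $2^{1-l}$.

Any $P_1$ with $J_l=*$ puts $U_l$ in a hyperplane with probability one. The true distribution gives that event probability $1/q_l$. Hence $\mathrm{TV}(P_1,P_{0,1})\ge1-1/q_l$ with posterior probability tending to one. Conditioning on the prior draws makes the sample sizes nonrandom. ∎

### 7.7 Proof of Theorem 8

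We use the robust tests of Le Cam (1986) and Birgé (2006). There is a universal $K>0$ such that, for any densities $q,q'$, some test based on $k$ observations chooses between them with the following guarantee. If the sampling density is within $d_H(q,q')/4$ of one of the two, the other is chosen with probability at most $\exp(-Kk\,d_H^2(q,q'))$.

Fix $k,N$, write $\epsilon=\epsilon_{k,N}$, and choose $M_0\ge4$ with $KM_0^2\ge m+3$. Take an $\epsilon$-net of $\mathcal P_{k,N}$ with at most $e^{k\epsilon^2}$ points. Test each pair of its points using $X_{i,1},\dots,X_{i,k}$. Let $\hat p_{k,N}$ be the first net point that beats all net points at distance greater than $M_0\epsilon$ from it, or a fixed density if there is none.

Suppose that $p_i\in\mathcal P_{k,N}$, and let $q$ be a net point within $\epsilon$ of $p_i$. Then $q$ beats all such distant points, except with probability $e^{-(m+2)k\epsilon^2}\le N^{-m-2}$. When it does, $\hat p_{k,N}$ is within $M_0\epsilon$ of $q$. Consequently
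$$E_{k,N}=\{d_H(p_i,\hat p_{k,N})>(M_0+1)\epsilon\}\qquad\text{satisfies}\qquad\mathbb P(E_{k,N})\lesssim N^{-m-2}.$$

Let $S_{k,N}=\{\boldsymbol n:n_i=k,\ \nu_i(\boldsymbol n)=N\}$. Its vectors have at most one entry above $N$, so $w(S_{k,N})\le(m-1)(N+1)^{m-2}$. Lemma 10 gives
$$\mathbb P\Big(\sup_{\boldsymbol n\in S_{k,N}}\mathbb P(E_{k,N}\mid\mathcal F_{\boldsymbol n})>1/N\Big)\lesssim N^{-3}.$$
Both probability bounds are summable over $2\le k\le N$. Almost surely, for all but finitely many pairs $(k,N)$, the ball of radius $(M_0+1)\epsilon$ around $\hat p_{k,N}$ thus contains the truth and has posterior mass at least $1-1/N$ throughout $S_{k,N}$. The conclusion follows with $M=2(M_0+1)$. ∎

### 7.8 Proof of Corollary 9

We verify the conditions of Theorem 8 with $\epsilon_{k,N}^2=C\log(k)\log(N)/k$ and $C$ large. The first condition is immediate. If $\log N\ge k$, then $\epsilon_{k,N}>\sqrt2$ and we take $\mathcal P_{k,N}$ to be the set of all densities.

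Suppose that $\log N<k$. We use a sieve of the type introduced by Shen et al. (2013). For a large constant $B$, put $H=\lceil B\log N\rceil$. Let $\mathcal P_{k,N}$ be the $L_1$-closure of the set of mixtures $\sum_h\omega_h\phi_\Sigma(\cdot-z_h)$ such that
$$\sum_{h>H}\omega_h\le1/k,\qquad z_1,\dots,z_H\in[-k^B,k^B]^d,\qquad k^{-B}\le\mathrm{eig}_{\min}(\Sigma)\le\mathrm{eig}_{\max}(\Sigma)\le N^B.$$

In the stick-breaking representation of $F_i$ given $\tilde F$, the remainder $\sum_{h>H}\omega_h$ has mean $(\theta/(1+\theta))^H$. Each atom has marginal law $F^*$. Markov's inequality and (2) give
$$\Pi^{(i)}(\mathcal P_{k,N}^c)\lesssim k\Big(\frac{\theta}{1+\theta}\Big)^H+(H+1)e^{-ck^{aB}}+N^{-aB}\lesssim N^{-m-2}$$
for $B$ large, because $2\le k\le N$ and $\log N<k$.

An $L_1$-net of radius $O(1/k)$ is obtained by discarding the remainder, renormalizing, and discretizing as follows.

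- The weights, to $\ell_1$-accuracy $1/k$, need at most $(3k)^H$ points.
- The locations, to accuracy $k^{-B-1}$, need $k^{O(H)}$ points.
- The covariance matrix, to accuracy $k^{-B-1}$ within the stated eigenvalue range, needs $N^{O(1)}$ points.

Here we used that, when all eigenvalues are at least $k^{-B}$, the map $(z,\Sigma)\mapsto\phi_\Sigma(\cdot-z)$ is Lipschitz into $L_1$ with constant $O(k^B)$.

The net has Hellinger radius $O(k^{-1/2})$, and the logarithm of its size is $O(\log k\log N)$. The entropy condition therefore holds for $C$ large. ∎
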